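# The Strength of Convex Quadratic Disjunctive Cuts for Mixed 0-1 Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cuts from single-variable disjunctions for convex mixed integer nonlinear programs with a compact relaxation and $n$ integer variables, all binary. Allowing these cuts to be convex quadratic leaves the disjunctive closure unchanged, but it can reduce the number of cuts exponentially, even when every cut must be certified by a linear program. We show that any split cut for a polyhedral relaxation, from a disjunction with $w$-bit coefficients, follows from $O(n^2w)$ such cuts. A branch-and-cut proof of infeasibility with $N$ nodes, $S$ leaves and arbitrary $w$-bit split disjunctions can be replaced by $N(n(w+1))^{\log_2 S}$ linear split cuts and no branching. It can therefore be replaced by quasi-polynomially many convex quadratic cuts from single-variable disjunctions. The converse fails: on a family of linear 0-1 programs, polynomially many quadratic cuts suffice, while linear branch-and-cut in the original variables needs $2^{n^{\Omega(1)}}$ nodes. Our results concern the existence of short cut sequences, and not the cost of finding them.

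## 1 Introduction

This work concerns the number of disjunctive cuts needed to solve the problem

$$
z_{\text{MINLP}}=\min\{c^T(x,y)\mid g(x,y)\le 0,\ (x,y)\in X,\ x\in\{0,1\}^n\}. \tag{MINLP}
$$

Here $X\subseteq[0,1]^n\times\mathbb R^d$ is a polytope, and the components of $g$ are convex and differentiable. We write $R=\{(x,y)\in X\mid g(x,y)\le0\}$ for the continuous relaxation.

Stubbs and Mehrotra [16] extended the lift-and-project cuts of Balas, Ceria and Cornuéjols [1] to this setting. These cuts come from the *simple* disjunctions $x_i=0\vee x_i=1$. Kılınç, Linderoth and Luedtke [12] showed that linear programs suffice to separate them in the limit, and that they often close much of the integrality gap.

The method of [12] makes two restrictions: its disjunctions are simple, and its cuts are linear. The authors mention an alternative to each, namely general disjunctions and the convex polynomial cuts of [17]. Linearity appears harmless, since a convex cut is the intersection of linear cuts from the same disjunction. That argument, however, does not count the cuts. We show that once convex quadratic cuts are allowed, the restriction to simple disjunctions costs little, whereas the restriction to linear cuts can cost an exponential factor.

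- **General disjunctions.** Every split cut for a polyhedral relaxation follows from $O(n^2w)$ convex quadratic simple cuts, where $w$ is the bit length of the disjunction's coefficients (Theorem 2). Each quadratic cut is certified by the ordinary cut-generating linear program, applied to a fixed extended formulation.
- **Branching.** Branching on arbitrary split disjunctions can be removed from a proof of infeasibility at quasi-polynomial cost (Theorem 3). This covers proofs that $z_{\text{MINLP}}>z$, by adding the cutoff $c^T(x,y)\le z$ to $X$.
- **Linearity.** For one knapsack constraint, the exact bound requires $\Omega(2^n/n^{3/2})$ linear simple cuts but only $O(n^2)$ quadratic ones (Theorem 4). On another family, quadratic simple cuts are exponentially more efficient than linear branch-and-cut with arbitrary split disjunctions (Theorem 5).

Exponential losses from linearizing a *nonlinear* constraint are familiar [11]. In both of our examples, all of the data are linear.

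Branching on variables can be replaced by cuts, as shown by Dash [5] and, for convex sets, by Basu, Conforti, Di Summa and Jiang [2]. The latter authors leave open the comparison of branching and cutting for general split disjunctions on 0-1 sets. Fleming et al. [7] gave a simulation whose overhead is roughly $(n2^w)^{\log_2S}$ for a tree with $S$ leaves. This is quasi-polynomial only when the coefficients are small. Theorem 3 follows their recursion but replaces $2^w$ by $w+1$, which removes that restriction.

Grigoriev, Hirsch and Pasechnik [9] simulated Chvátal-Gomory proofs with polynomially bounded coefficients using nonconvex inequalities of degree three. They also refuted the clique-coloring formulas in degree four. We use their idea of proving integrality one variable at a time, but we allow exponentially large coefficients and continuous variables, and all our cuts are convex and quadratic. The recent preprint [18] eliminates rounding in a different system, whose lines are disjunctions of linear inequalities. Our treatment of large coefficients through their leading bits is borrowed from threshold circuit theory; see Hansen and Podolskii [10]. Bodur, Dash and Günlük [3] showed that extended formulations can strengthen closures.

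In §2, we define the quadratic cuts. We derive split cuts from them in §3 and remove branching in §4. The exponential separations are proved in §5, and §6 concludes.

## 2 Quadratic Disjunctive Inequalities for MINLPs

A *split disjunction* is $\pi^Tx\le k\vee\pi^Tx\ge k+1$, with $\pi\in\mathbb Z^n$ and $k\in\mathbb Z$. It has $w\ge1$ *bits* if $|\pi_i|<2^w$ for all $i$. A *$t$-branch cut* for a convex set $Q$ is a linear inequality that holds at all points of $Q$ satisfying each of $t$ given split disjunctions. A *split cut* is the case $t=1$.

A *simple cut* is an inequality that holds on $Q\cap\{x_i\in\{0,1\}\}$ for some $i$. It is linear unless we say otherwise. In a *sequence* of cuts, each cut is taken for the set that results from adding its predecessors.

We will repeatedly use the following standard fact; compare [2, 5].

**Lemma 1.** *Let $Q$ be a polytope, let $a$ be an affine function that is nonnegative on $Q$, and let $F=Q\cap\{a=0\}$.*

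1. *If an affine function $\alpha$ is nonnegative on $F$, then $\alpha+Ma\ge0$ on $Q$ for all large $M$.*
2. *Every sequence of linear cuts $\alpha_j\ge0$ for $F$ gives a sequence of cuts $\alpha_j+M_ja\ge0$ for $Q$ from the same disjunctions. The two sequences have the same effect on $F$.*

*Proof.* For the first claim, choose $M$ large enough for the finitely many vertices with $a>0$. For the second, proceed by induction, applying the first claim to each side of the current disjunction. □

Let $P$ be a polytope with $R\subseteq P\subseteq X$, for instance one defined by linearizations of $g$. Introduce continuous variables $Z_{ij}$, $i<j$, subject to the inequalities of McCormick [14]:

$$
\hat P=\{(x,y,Z)\mid (x,y)\in P,\ \ \max\{0,x_i+x_j-1\}\le Z_{ij}\le\min\{x_i,x_j\}\ \ \forall i<j\}.
$$

The new constraints do not depend on the instance, and $\hat P$ projects onto $P$.

Let $q$ be the sum of a quadratic function of $x$ and a linear function of $y$. Write $\hat q$ for the affine function obtained by replacing $x_i^2$ with $x_i$ and $x_ix_j$ with $Z_{ij}$. The map $q\mapsto\hat q$ is linear. When $x_i=b\in\{0,1\}$, the constraints of $\hat P$ force every product variable involving $i$ to equal the corresponding product. Hence

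$$
q|_{x_i=b}=q'|_{x_i=b}\quad\Longrightarrow\quad \hat q=\hat q'\ \text{ on }\hat P\cap\{x_i=b\}. \tag{1}
$$

Linear simple cuts for $\hat P$ are generated by the usual cut-generating linear program. They can also be stated as convex cuts in the original variables. Put $D(x)=\sum_i x_i(1-x_i)$, which is concave and nonnegative on $[0,1]^n$.

**Theorem 1.** *Let $\hat q_1\ge0,\dots,\hat q_N\ge0$ be a sequence of simple cuts for $\hat P$, where the $q_j$ have no terms $x_i^2$. There are $M_j\ge0$ such that the inequalities*

$$q_j+M_jD\ge0,\qquad j=1,\dots,N,$$

*form a sequence of convex quadratic simple cuts for $P$. If a linear inequality $\alpha(x,y)\ge0$ is valid for $\hat P$ after the given cuts, then $n+1$ further convex quadratic simple cuts yield $\alpha\ge0$ itself.*

*Proof.* Suppose cut $j$ uses the variable $x_i$, and let $b\in\{0,1\}$. By linear programming duality, there are $\lambda^b_l\ge0$ with

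$$
\hat q_j\ge\sum_{l<j}\lambda^b_l\hat q_l\quad\text{on }\hat P\cap\{x_i=b\}. \tag{2}
$$

This also holds if the earlier cuts remove the whole face. In that case some nonnegative combination of the $\hat q_l$ is negative on the compact face, and a large multiple of it works.

For $(x,y)\in P$, setting each product variable to the corresponding product gives a point of $\hat P$. Thus $q_j\ge\sum_l\lambda_l^bq_l$ on $P\cap\{x_i=b\}$. Choose $M_j\ge\max_b\sum_l\lambda^b_lM_l$ so large that $q_j+M_jD$ is concave. On each side of the disjunction,

$$q_j+M_jD\ge\sum_{l<j}\lambda_l^b(q_l+M_lD),$$

which proves the first claim.

For the second claim, append $\alpha\ge0$ to the given sequence. This yields a cut $\alpha+MD\ge0$. Then add

$$\alpha+M\sum_{j>i}x_j(1-x_j)\ge0,\qquad i=1,\dots,n.$$

The $i$-th of these is convex and agrees with its predecessor when $x_i\in\{0,1\}$. The last is $\alpha\ge0$. □

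We call the cuts obtained in this way *certified*, because the multipliers in (2) verify them. Some requirement of this kind is necessary. If $d=0$ and $R$ contains no 0-1 point, then $D\ge\delta$ is valid on $R$ for some $\delta>0$, and $n$ more cuts prove infeasibility. Checking that first inequality, however, amounts to solving the problem.

## 3 Generation of Split Cuts from Simple Disjunctions

Our idea is that a quadratic cut can turn an integer hyperplane $L(x)=\tau$ into a face, on which Lemma 1 applies. Only polynomially many hyperplanes are needed to decide a split disjunction, even when its coefficients are exponentially large.

Fix a $w$-bit split disjunction. Let $\xi_i=x_i$ if $\pi_i\ge0$, and $\xi_i=1-x_i$ otherwise. After shifting $k$, the disjunction reads

$$
L\le k\ \vee\ L\ge k+1,\qquad L=\sum_i|\pi_i|\,\xi_i. \tag{3}
$$

We build $L$ from its leading bits. Start with $L_0=0$. For $e=w-1,\dots,0$, add one at a time those $\xi_i$ for which bit $e$ of $|\pi_i|$ is one, and then double the result if $e>0$. This gives affine functions $L_0,\dots,L_m=L$, with $m+1\le2nw$.

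Let $e_r$ be the number of doublings that come after $L_r$, and put $\kappa_r=k/2^{e_r}$. The coefficients of the $\xi_i$ in $L-2^{e_r}L_r$ lie between $0$ and $2^{e_r+1}$. Therefore

$$
2^{e_r}L_r\le L\le2^{e_r}(L_r+2n)\quad\text{on }[0,1]^n. \tag{4}
$$

For $\tau\in\mathbb Z$, define

$$B_{r,\tau}=(L_r-\tau)(L_r-\tau-1).$$

The inequalities $\hat B_{r,\tau}\ge0$ are those of Boros and Hammer [4].

**Lemma 2.** *For any polytope $Q\subseteq\hat P$, a sequence of at most $26n^2w$ simple cuts makes $\hat B_{r,\tau}\ge0$ valid for all $r$ and all integers $\tau$ with $|\tau-\kappa_r|\le4n+1$.*

*Proof.* Let $a_r\le n$ be the number of additions that follow $L_r$ before the next doubling or the end of the construction. By induction on $r$, we treat the larger range $|\tau-\kappa_r|\le4n+1+a_r$. For $r=0$, we have $B_{0,\tau}=\tau(\tau+1)\ge0$.

*Case 1: $L_{r+1}=L_r+\xi_i$.* The function $B_{r+1,\tau}$ agrees with $B_{r,\tau}$ when $\xi_i=0$, and with $B_{r,\tau-1}$ when $\xi_i=1$. Both indices are in range, since $\kappa_r=\kappa_{r+1}$ and $a_r=a_{r+1}+1$. By (1), $\hat B_{r+1,\tau}\ge0$ is a simple cut.

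*Case 2: $L_{r+1}=2L_r$.* Expanding the products gives

$$
B_{r+1,2s}=3B_{r,s}+B_{r,s-1},\qquad B_{r+1,2s+1}=3B_{r,s}+B_{r,s+1}.
$$

The indices needed for $B_{r+1,\tau}$ are within one of $\tau/2$. Since $\kappa_{r+1}=2\kappa_r$, they are within $(5n+1)/2+1\le4n+1$ of $\kappa_r$. So $\hat B_{r+1,\tau}\ge0$ is already valid.

Each range contains at most $10n+3\le13n$ integers, and there are at most $2nw$ ranges. □

**Theorem 2.** *Let $Q\subseteq\hat P$ be a polytope, and let $\alpha\ge0$ be a $t$-branch cut for $Q$ whose disjunctions have $w$ bits. Then $\alpha\ge0$ is valid after a sequence of at most $(44n^2w)^t$ simple cuts for $Q$.*

*In particular, every split cut for $P$ from a $w$-bit disjunction is obtained by at most $44n^2w+n+1$ certified convex quadratic simple cuts.*

*Proof.* We use induction on $t$. No cut is needed when $t=0$. For $t\ge1$, write the first disjunction in the form (3). We may assume $0\le k<\sum_i|\pi_i|$, since otherwise the disjunction holds on the whole box and can be dropped.

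Add the cuts of Lemma 2. Consider the pairs $(r,\tau)$ with $\tau\in\mathbb Z$ and $|\tau-\kappa_r|\le4n$. There are at most $2nw(8n+1)\le18n^2w$ of them. Let $\sigma_{r,\tau}$ be $\hat q$ for $q=(L_r-\tau)^2$. The inequalities $\hat B_{r,\tau}\ge0$ and $\hat B_{r,\tau-1}\ge0$ say that

$$
\sigma_{r,\tau}\ge|L_r-\tau|. \tag{5}
$$

We process the pairs in order of decreasing $r$. For each pair, we make

$$
\alpha+M\sigma_{r,\tau}\ge0 \tag{6}
$$

valid for some $M$. By (5), it is then valid for every larger $M$. Call a pair *open* if $r<m$ and $\kappa_r-2n<\tau\le\kappa_r$.

*Case 1: The pair is not open.* Let $F$ be the face $\sigma_{r,\tau}=0$ of the current polytope. By (5), $L_r=\tau$ on $F$. Every point of $F$ satisfies the first disjunction, for one of three reasons:

- If $r=m$, then $L=\tau$ is an integer.
- If $\tau\le\kappa_r-2n$, then (4) gives $L\le k$.
- If $\tau>\kappa_r$, then (4) gives $L\ge2^{e_r}\tau\ge k+1$.

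Thus $\alpha\ge0$ is a $(t-1)$-branch cut for $F$. Derive it on $F$ by induction, and transfer the cuts to the current polytope by Lemma 1(2). Lemma 1(1) then gives (6).

*Case 2: The pair is open and $L_{r+1}=2L_r$.* The pair $(r+1,2\tau)$ is in range, and $\sigma_{r+1,2\tau}=4\sigma_{r,\tau}$. So (6) is already valid.

*Case 3: The pair is open and $L_{r+1}=L_r+\xi_i$.* The pairs $(r+1,\tau)$ and $(r+1,\tau+1)$ are in range. By (1), $\sigma_{r,\tau}$ equals $\sigma_{r+1,\tau}$ when $\xi_i=0$, and $\sigma_{r+1,\tau+1}$ when $\xi_i=1$. So (6) is a simple cut for large $M$.

Since $0\le\kappa_0<2n$, the pair $(0,0)$ is among those processed. There $\sigma_{0,0}=0$, and (6) reads $\alpha\ge0$. The number of cuts is at most

$$26n^2w+18n^2w\,(44n^2w)^{t-1}\le(44n^2w)^t.$$

The last statement of the theorem follows from Theorem 1. □

For $t=1$, the constants in (6) can be given explicitly. Suppose that $\alpha+u(L-k)\ge0$ and $\alpha+v(k+1-L)\ge0$ are valid for $Q$, with $u,v\ge0$. Then (4) and (5) show that $M=4^{e_r}\max\{u,v\}$ works in all three cases. Thus the cuts for $Q$ have encoding length polynomial in that of the split cut and its multipliers. For the relation between $t$-branch cuts and lattice-free sets, see [6].

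Semidefinite cut generation can be replaced in the same way. In the system $\mathrm{LS}_+$ of Lovász and Schrijver [13], a new linear inequality in $x$ is obtained by adding multiples of $x_i^2-x_i$ to a nonnegative combination of two kinds of terms. These are the products $x_i\ell$ and $(1-x_i)\ell$, where $\ell\ge0$ is an earlier inequality, and squares of affine functions.

**Corollary 1.** *For $d=0$, every rational $\mathrm{LS}_+$ derivation from $P$ can be carried out by simple cuts for $\hat P$. Each product costs one cut. Each square costs at most $26n^2w$ cuts, where $w$ is the bit length of its affine function after clearing denominators.*

*Proof.* Each product gives a simple cut by (1). Each square is a nonnegative multiple of some $(L-k)^2$, so Lemma 2 and (5) apply with $(r,\tau)=(m,k)$. The map $q\mapsto\hat q$ sends $x_i^2-x_i$ to zero. □

## 4 Branch-and-Cut Results

A *branch-and-cut proof* for $R$ is a rooted tree of convex sets, with root $R$, in which every leaf is empty. An inner node either adds a linear split cut and has one child, or branches on a split disjunction and has two children. Cuts may be local to a node, and they may depend on the nonlinear constraints.

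**Theorem 3.** *Suppose that $R$ has a branch-and-cut proof with $N$ nodes and $S$ leaves, in which every disjunction has $w$ bits. Put $K=n(w+1)$. There is a polytope $P\supseteq R$, defined by $X$ and finitely many linearizations of $g$, with the following properties.*

1. *A sequence of fewer than $NK^{\log_2S}$ linear split cuts from $w$-bit disjunctions makes $P$ empty.*
2. *A sequence of at most $44n^2wNK^{\log_2S}+n+1$ certified convex quadratic simple cuts makes $P$ empty.*

*If the proof branches only on simple disjunctions, then both bounds hold with $K=1$.*

*Proof.* **Passing to a polytope.** Linearizing $g$ along a dense sequence in $X$ gives polytopes $P^1\supseteq P^2\supseteq\cdots$ whose intersection is $R$. Run the proof from the root $P^h$, replacing each cut $\alpha\ge0$ by $\alpha\ge-\epsilon_h$. Here $\epsilon_h\ge0$ is the least value for which this is a split cut at its node, from the same disjunction.

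By induction down the tree, the polytopes at each node decrease with $h$, and their intersection is the original set of that node. Indeed, if this holds at a cutting node, then $\epsilon_h$ decreases to zero by compactness, so it holds at the child. By compactness again, all leaves are empty for large $h$. Fix such an $h$ and put $P=P^h$.

**Removing the branching.** For a subtree $T$, let $f(T)$ be the least number of $w$-bit split cuts that suffices to empty any polytope contained in the root set of $T$. We show by induction that

$$
f(T)+1\le N_TK^{\log_2S_T}, \tag{7}
$$

where $T$ has $N_T$ nodes and $S_T$ leaves. This is immediate for a leaf, and a cutting node increases $f$ by at most one.

Suppose that the root of $T$ branches into $T_1$ and $T_2$, where $T_1$ has at most $S_T/2$ leaves. Negating the disjunction if necessary, write it in the form (3) with $T_1$ on the side $L\le k$. If $k\ge\sum_i|\pi_i|$, then $f(T)\le f(T_1)$. We may therefore assume $k<n2^w$.

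Our aim is to derive $L\ge k+1$. Define

$$
L^{(j)}=\sum_i\big\lfloor|\pi_i|/2^j\big\rfloor\xi_i\quad(0\le j\le w),\qquad
\tau_0=k,\qquad \tau_j=\lfloor k/2^j\rfloor-n\quad(j\ge1).
$$

On the box, $L=L^{(0)}$ and $L\le2^j(L^{(j)}+n)$. Hence, also at fractional points,

$$
L^{(j)}\le\tau_j\quad\Longrightarrow\quad L\le k. \tag{8}
$$

We derive $L^{(j)}\ge\tau_j+1$ for $j=w,w-1,\dots,0$. For $j=w$ it is already valid, since $L^{(w)}=0$ and $\tau_w\le-1$. Once it is valid for $j+1$, we have

$$
L^{(j)}\ge2L^{(j+1)}\ge2\tau_{j+1}+2\ge\lfloor k/2^j\rfloor-2n+1. \tag{9}
$$

We raise this bound one unit at a time. Suppose that $L^{(j)}\ge\tau$ is valid for an integer $\tau\le\tau_j$. Then $L^{(j)}=\tau$ defines a possibly empty face of the current polytope. By (8), this face lies in the root set of $T_1$. By Lemma 1(2), at most $f(T_1)$ cuts remove the face. The side $L^{(j)}\le\tau$ is now empty, so $L^{(j)}\ge\tau+1$ is a split cut from a $w$-bit disjunction.

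By (9), we need $n$ such steps for each $j=w-1,\dots,1$, and $2n$ steps for $j=0$. That makes $K$ steps in all. At the end, $L\ge k+1$ is valid, so the current polytope lies in the root set of $T_2$. Therefore

$$
f(T)+1\le K\big(f(T_1)+1\big)+f(T_2)+1\le(N_{T_1}+N_{T_2})K^{\log_2S_T}.
$$

This proves (7) and the first claim. If the disjunction is simple, then the side of $T_1$ is itself a face, and one step suffices.

**Passing to simple cuts.** A split cut for a polytope is also a split cut for any subset of $\hat P$ that projects into that polytope. Apply Theorem 2 to each cut in turn. This empties $\hat P$, and Theorem 1 with $\alpha=-1$ gives the second claim. □

The first claim involves only linear cuts. Its difference from the construction in [7] lies in the faces that are removed. Sweeping the hyperplane $L=\tau$ across the box can take about $n2^w$ steps. We instead sweep successively finer roundings of $L$, and each sweep leaves at most $2n$ steps for the next.

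## 5 Separation from Linear Cuts

We first compare linear and quadratic simple cuts on a single knapsack constraint. Let $n=2k$, and put

$$s(x)=\sum_ix_i-k,\qquad P=\{x\in[0,1]^n\mid s(x)\le1/2\}.$$

The maximum of $s$ over the 0-1 points of $P$ is zero.

**Theorem 4.** *The inequality $s\le0$ is obtained by $O(n^2)$ certified convex quadratic simple cuts. If $s\le\epsilon$ is valid after $N$ linear simple cuts for $P$, of any rank and with any real coefficients, then*

$$
N\ge\min\left\{\frac1\epsilon-3,\ \ \frac1{k+1}\binom{2k}{k}-1\right\},
$$

*where $1/0=\infty$. In particular, $N=\Omega(2^n/n^{3/2})$ whenever $\epsilon\le2^{-n}$.*

*Proof.* The inequality $s\le0$ is a split cut with $w=1$, so the first statement follows from Theorem 2.

For the second, let the cuts be $\alpha_1\ge0,\dots,\alpha_N\ge0$. Put $\alpha_0=1/2-s$, and regard $\alpha_{N+1}=\epsilon-s\ge0$ as one more simple cut. Write

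$$\alpha_j=G_j-\theta_js,$$

choosing $\theta_j$ so that the $k$-th smallest variable coefficient of $G_j$ is zero. Let $J_j$ index $k$ smallest coefficients. The indicator vector of $J_j$ minimizes $G_j$ over the box. This vector is a feasible 0-1 point with $s=0$, so it satisfies $\alpha_j\ge0$. Hence $G_j\ge0$ on the whole box.

Let cut $j$ use the variable with index $i_j$. Among the 0-1 points with $s=0$, at most $k+1$ are equal to one throughout $J_j\setminus\{i_j\}$. Suppose that $(N+1)(k+1)<\binom{2k}{k}$. Then some 0-1 point $v$ with $s(v)=0$ has a zero in $J_j\setminus\{i_j\}$ for every $j\ge1$. We show by induction that

$$
\theta_j\le(j+2)\,G_j(v). \tag{10}
$$

For $j=0$, we have $\theta_0=1$ and $G_0=1/2$. For $j\ge1$, let $\ell$ be whichever of $x_{i_j}$ and $1-x_{i_j}$ vanishes at $v$. Lemma 1(1) and Farkas' lemma give

$$\alpha_j+u\ell=\sum_{l<j}\lambda_l\alpha_l+\beta,$$

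where $u,\lambda_l\ge0$ and $\beta$ is affine and nonnegative on the box. Put $H=\sum_l\lambda_lG_l+\beta$ and $\theta'=\sum_l\lambda_l\theta_l$. Then $H\ge0$ on the box, and

$$H=G_j+u\ell-(\theta_j-\theta')s.$$

In particular, $H(v)=G_j(v)$. The induction hypothesis gives $\theta'\le(j+1)H(v)$.

Now choose $p\in J_j\setminus\{i_j\}$ with $v_p=0$. The coefficient of $x_p$ in $H$ is at most $-(\theta_j-\theta')$. Since $H$ remains nonnegative when $v_p$ is raised to one, $\theta_j-\theta'\le H(v)$. Adding the two bounds proves (10).

For $j=N+1$, we have $\theta_j=1$ and $G_j=\epsilon$. Thus $1\le(N+3)\epsilon$. □

We next show that general disjunctions and branching cannot compensate for linearity. Consider the clique-coloring system on $r$ vertices with $k$ colors:

$$
\begin{aligned}
&\sum_{v}c_v\ge k+1, && c_u+c_v\le1+z_{uv} &&\forall u<v,\\
&\sum_{h=1}^kp_{vh}=1\quad\forall v, && p_{uh}+p_{vh}+z_{uv}\le2 &&\forall u<v,\ \forall h.
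\end{aligned} \tag{CC}
$$

All $n=\Theta(r^2)$ variables are binary. The system asks for a graph $z$ that has both a clique of size $k+1$ and a $k$-coloring, so it is infeasible. We take $k+1=\lfloor\frac18(r/\log r)^{2/3}\rfloor$.

We use the following result of Gläser and Pfetsch [8], which rests on Pudlák's lower bound for monotone real circuits [15]. For this choice of $k$, every branch-and-bound tree that proves (CC) infeasible has $2^{r^{\Omega(1)}}$ nodes, even if it uses split disjunctions with arbitrarily large coefficients.

**Theorem 5.** *The system (CC) is proved infeasible by $O(kr^2)$ certified convex quadratic simple cuts. Every branch-and-cut proof for (CC) in its original variables, with arbitrary split disjunctions and rational linear split cuts, has $2^{r^{\Omega(1)}}$ nodes.*

*Proof.* We give simple cuts for $\hat P$, writing each product variable as a product. Fix a color $h$ and abbreviate $p_{vh}$ to $p_v$. The constraints imply $c_u+c_v+p_u+p_v\le3$. For $u<v$, the disjunction on $c_u$ therefore gives

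$$
c_up_u\le2-c_v-p_v. \tag{11}
$$

Put $W_v=\sum_{u\le v}c_up_u$, with $W_0=0$, and suppose that $W_{v-1}\le1$ is valid. The disjunction on $p_v$ gives

$$
W_{v-1}\le1-p_v+r(1-c_v). \tag{12}
$$

Indeed, for $p_v=0$ this follows from $W_{v-1}\le1$, and for $p_v=1$ it follows by summing (11) over $u<v$. The disjunction on $c_v$ then gives $W_v\le1$, using $W_{v-1}\le1$ when $c_v=0$ and (12) when $c_v=1$.

We thus obtain $\sum_vc_vp_{vh}\le1$ for every color $h$. For each $v$, the disjunction on $c_v$ also gives $\sum_hc_vp_{vh}\ge c_v$. Summing these inequalities yields the contradiction

$$k\ge\sum_{v,h}c_vp_{vh}\ge\sum_vc_v\ge k+1.$$

At most $3kr^2$ cuts were used, so Theorem 1 gives the first statement.

For the second statement, scale each cut $\alpha\ge0$ to have integer coefficients, and replace it by the branching $\alpha\le-1\vee\alpha\ge0$. On the side $\alpha\le-1$, branch on the disjunction that justified the cut. Both resulting nodes are empty. This turns a branch-and-cut proof with $N$ nodes into a branch-and-bound tree with at most $4N$ nodes, and the bound of [8] applies. □

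## 6 Conclusion

For mixed 0-1 convex programs, linear and convex quadratic simple cuts define the same closure but can differ exponentially in the number of cuts required. Quadratic simple cuts certified by linear programs reproduce split cuts for polyhedral relaxations at polynomial cost, and general branch-and-cut proofs of infeasibility at quasi-polynomial cost. On some linear instances they are exponentially more efficient than linear branch-and-cut.

Two questions remain. We do not know whether the overhead in Theorem 3 can be made polynomial. Also, our intermediate cuts have high rank and need not cut off the current relaxation solution, so a separation routine that maximizes violation may not find them. It would be valuable to have a selection rule that recovers part of their strength in practice.

## References

[1] E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Mathematical Programming*, 58, 1993.

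[2] A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023, 2020.

[3] M. Bodur, S. Dash, and O. Günlük. Cutting planes from extended LP formulations. *Mathematical Programming*, 161, 2017.

[4] E. Boros and P. L. Hammer. Cut-polytopes, Boolean quadric polytopes and nonnegative quadratic pseudo-Boolean functions. *Mathematics of Operations Research*, 18, 1993.

[5] S. Dash. Exponential lower bounds on the lengths of some classes of branch-and-cut proofs. *Mathematics of Operations Research*, 30, 2005.

[6] S. Dash, N. B. Dobbs, O. Günlük, T. J. Nowicki, and G. M. Świrszcz. Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming. *Mathematical Programming*, 145, 2014.

[7] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, and A. Wigderson. On the power and limitations of branch and cut. In *Computational Complexity Conference*, 2021.

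[8] M. Gläser and M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. In *Symposium on Discrete Algorithms*, 2024.

[9] D. Grigoriev, E. A. Hirsch, and D. V. Pasechnik. Complexity of semialgebraic proofs. *Moscow Mathematical Journal*, 2, 2002.

[10] K. A. Hansen and V. V. Podolskii. Exact threshold circuits. In *Conference on Computational Complexity*, 2010.

[11] H. Hijazi, P. Bonami, and A. Ouorou. An outer-inner approximation for separable mixed-integer nonlinear programs. *INFORMS Journal on Computing*, 26, 2014.

[12] M. Kılınç, J. Linderoth, and J. Luedtke. Effective separation of disjunctive cuts for convex mixed integer nonlinear programs. Technical Report 1681, Computer Sciences Department, University of Wisconsin-Madison, 2010.

[13] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization*, 1, 1991.

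[14] G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming*, 10, 1976.

[15] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62, 1997.

[16] R. Stubbs and S. Mehrotra. A branch-and-cut method for 0-1 mixed convex programming. *Mathematical Programming*, 86, 1999.

[17] R. Stubbs and S. Mehrotra. Generating convex polynomial inequalities for mixed 0-1 programs. *Journal of Global Optimization*, 24, 2002.

[18] Eliminating rounding and tropical resolution: Min-plus PCR, Res(LP), and Res(CP) are polynomially equivalent. arXiv:2612.38111, 2026.
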